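# Anticipation in Recursive CFR: An $\varepsilon^{2/3}$ Threshold for Self-Play with Approximate Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive CFR (ReCFR) replaces cumulative regrets with Recursive Substitute Values (RSVs), which a network can learn by bootstrapping. Its analysis assumes exact values against the average strategy. Its neural version learns inexact values against an anticipatory mixture of the average and the latest strategy. This paper asks how that mixture changes the effect of the errors. Let $\varepsilon$ be the root-mean-square Bellman residual. Without anticipation, the exploitability can return to $\Omega(\sqrt\varepsilon)$ infinitely often. With anticipation tied to the amount of smoothing, it is $O(1/T+\varepsilon^{2/3})$ at every iteration $T$. The exponent $2/3$ is optimal among polynomial guarantees for algorithms that compute RSV responses to mixtures of earlier strategies, however the mixtures are chosen. Below this threshold, a harmonic form of anticipation reaches any exploitability $r\gtrsim\varepsilon$ in $\mathrm{poly}(1/r)\exp(O(\varepsilon^2/r^3))$ iterations.

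**Index Terms.** Imperfect information games, counterfactual regret minimization, anticipatory dynamics, function approximation, lower bounds.

## I. Introduction

Large Imperfect Information Games (IIGs) are commonly solved with Counterfactual Regret Minimization (CFR) [2]. When the regret table does not fit in memory, a function approximator takes its place. The final strategy then depends on how strongly the algorithm amplifies approximation errors. For regression CFR, an error $\varepsilon$ in the average regrets contributes $O(\sqrt\varepsilon)$ to the exploitability bound [5], [6].

Liu, Li and Togelius [1] proposed ReCFR to make the learning problem easier. It computes each strategy from the RSVs of the current average strategy, and it converges at rate $O(1/\sqrt T)$ when those values are exact. Their neural algorithm, Neural ReCFR-B, departs from this analysis in two ways. Its values are inexact, and its opponent plays the latest strategy with probability $\eta$. The second feature, called *anticipation*, is inherited from Neural Fictitious Self-Play (NFSP) [4] and is presented as a way to estimate the average strategy.

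Anticipation thus looks like one more source of error. We show that it reduces the effect of the value errors, and that no other way of mixing past strategies achieves a better exponent in polynomially many iterations. There are three contributions:

- Anticipatory ReCFR is proven to have exploitability $O(1/T+\varepsilon^{2/3})$ under arbitrary residuals of size $\varepsilon$ (Theorem 1). The constants do not grow with the number of chance outcomes. Without anticipation, no nonincreasing smoothing schedule beats $\sqrt\varepsilon$ (Proposition 1).
- The exponent $2/3$ is proven optimal for a class that contains ReCFR, fictitious play with any weights, and double oracle with any meta-solver (Theorem 2).
- An algorithm is given that goes below the threshold, down to $O(\varepsilon)$, at a cost exponential in $\varepsilon^2/r^3$ for target exploitability $r$ (Theorem 3).

Sections II and III review earlier work and fix notation. Section IV gives two lemmas on RSVs. Sections V and VI treat the two sides of the threshold, and Section VII concludes. The proofs are in the appendices.

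## II. Related Work

Waugh et al. [5] and D'Orazio et al. [6] analyze regret matching with predicted regrets. If the average regrets are predicted to within distance $\varepsilon$, Corollary 3.4 of [6] gives $O(T^{-1/2}+\sqrt\varepsilon)$ per information set. The Deep CFR bound [7] builds on the same regression theorem, but is stated in terms of the excess loss of a regret network. Linear dependence on value errors is known when the regrets or the iterates are themselves kept exactly, as in the tabular analysis of ESCHER [8] and in mirror-prox [9]. In ReCFR, the next strategy is read from the approximate values alone.

Anticipatory dynamics were studied by Shamma and Arslan [10] as a way to stabilize fictitious play. A discrete variant appears in [11]. They are close to optimistic learning, which gives $O(1/T)$ rates with exact values [12], [13], including for variants of regret matching [14]. The first phase of our algorithm is optimistic Follow the Regularized Leader (FTRL), and there our proof is that of [13] with the residual treated as a prediction error. The extension to a constant $\eta$ keeps the bound from deteriorating afterwards. An exponent $2/3$ also arises for accelerated convex minimization with an inexact oracle [15]. The link between RSV updates and FTRL is due to Liu et al. [16], and regularizers built over the game tree go back to Hoda et al. [17].

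Our lower bound contains the weak bigger-number game, which Zhang and Sandholm [18] used to slow down double oracle with adversarial tie-breaking. That obstruction applies to every meta-solver [19], but it concerns unsmoothed best responses, and perturbing the responses can speed up self-play [20]. We determine how large a residual is needed to restore the obstruction at every level of smoothing.

## III. Notations and Background

We consider finite two-player zero-sum games with perfect recall and payoffs $u_p\in[-1,1]$. Each player is given a root information set (infoset) with one action. An infoset $I$ has action set $A(I)$ with $|A(I)|\le A$, and $\Delta(I)$ is the range of payoffs below it. A player meets at most $H$ infosets in one play. $Succ(I,a)$ is the set of that player's infosets that can directly follow $(I,a)$. The contributions of player $p$, and of the opponent and chance, to the probability of reaching $I$ are $\pi_p(I)$ and $\pi_{-p}(I)$. All chance probabilities are positive.

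A profile $\sigma$ is represented in sequence form by $x(I,a)=\pi^\sigma_p(I)\sigma(I,a)$, with block $x_I=x(I,\cdot)$. These vectors form a convex set $\mathcal X$, and mixtures of strategies are convex combinations. Let $(Mx)(I,a)$ be the sum of $\pi^x_{-p}(h)u_p(h)$ over terminal histories $h$ in which the last move of $p$ is $(I,a)$. Then $M$ is linear, and
$$\langle y,Mx\rangle=u_1(y_1,x_2)+u_2(x_1,y_2)=-\langle x,My\rangle .$$
The total exploitability is $\mathrm{expl}(x)=\max_{y\in\mathcal X}\langle y,Mx\rangle\in[0,2]$.

### A. RSVs and ReCFR

Given a vector $g$ and radii $\rho(I)\ge0$, the RSVs [1], [3] are defined from the leaves upward by
$$v'(I,a)=g(I,a)+\sum_{J\in Succ(I,a)}v'(J),\tag{1}$$
$$\sum_{a}\big(v'(I,a)-v'(I)\big)_+^2=\rho(I)^2.\tag{2}$$
The *RSV response* to $g$ plays $a$ with probability proportional to $(v'(I,a)-v'(I))_+$. If $\rho(I)=0$, then $v'(I)=\max_av'(I,a)$ and a maximizing action is played. The root values are denoted by $v'_1$ and $v'_2$.

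ReCFR starts from the uniform profile $x^1$. It takes $x^{t+1}$ to be the response to $M\bar x^t$, where $\bar x^t=\frac1t\sum_{s\le t}x^s$. In the notation of [1], $\rho(I)=\sqrt{\lambda^t_p(I)}/t$, and the schedule used there is
$$\rho(I)=\Delta(I)\sqrt{\lambda|A(I)|\,\pi^{\bar x^t}_{-p}(I)/t}.\tag{3}$$

### B. Approximation of RSVs

Suppose a learner trained against a profile $q$ returns arbitrary numbers $\hat v(I,a)$, and $\hat v(I)$ is obtained from (2). Its *Bellman residual* is
$$e(I,a)=\hat v(I,a)-(Mq)(I,a)-\sum_{J\in Succ(I,a)}\hat v(J).$$
The resulting strategy is exactly the RSV response to $Mq+e$.

Let $c_I$ be the value of $\pi_{-p}(I)$ when the opponent plays uniformly. Then $c_I=1$ at the roots, and $\sum_{J\in Succ(I,a)}c_J\le c_I$. We use the dual pair of norms
$$\|\xi\|^2=\sum_Ic_I\|\xi_I\|_2^2,\qquad \|e\|_*^2=\sum_Ic_I\,\|e_I/c_I\|_2^2 .$$
Like the training loss in [1], $\|e\|_*^2$ is a reach-weighted squared error of reach-normalized values. The residuals *have size $\varepsilon$* if $\|e^t\|_*\le\varepsilon$ at every iteration. They may be biased and may depend on the past.

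Let $V$ be the span of $\mathcal X-\mathcal X$, and let $L\ge1$ satisfy $|\langle\xi,M\zeta\rangle|\le L\|\xi\|\|\zeta\|$ on $V$. One may always take $L=A^H$ (Appendix A). Finally, put
$$\kappa=\frac1{4AH^2},\qquad \Theta=\frac H\kappa=4AH^3,\qquad r_*=(L\Theta^2\varepsilon^2)^{1/3}.$$

## IV. Revisiting RSVs

We need the connection with FTRL [16] in the following form.

**Lemma 1.** *The RSV response to $g$ maximizes $\langle y,g\rangle-\sum_I\rho(I)\|y_I\|_2$ over $y\in\mathcal X$, and the maximum is $v'_1+v'_2$. The same holds on the subtree rooted at any infoset $I$, with maximum $v'(I)$.*

A response has *temperature* $\mu$ if $\rho(I)=\mu c_I$ at every infoset. The penalty in Lemma 1 is then $\mu\Psi(y)$, where $\Psi(y)=\sum_Ic_I\|y_I\|_2$.

**Lemma 2.** *For all $x,y\in\mathcal X$, we have $2\le\Psi(y)\le2H$ and $\|x-y\|^2\le4H$. If $x$ is the response to $g$ at temperature $\mu>0$, then*
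$$\langle y,g\rangle-\mu\Psi(y)\le\langle x,g\rangle-\mu\Psi(x)-\frac{\mu\kappa}2\|y-x\|^2 .$$

Define $\Phi_\mu(x)=\max_{y\in\mathcal X}\{\langle y,Mx\rangle-\mu\Psi(y)\}$, the sum of the two substitute payoffs against $x$. By Lemma 2,
$$\Phi_\mu(x)\le2-2\mu,\qquad \mathrm{expl}(x)\le\Phi_\mu(x)+2H\mu.\tag{4}$$

## V. Anticipatory Recursive CFR

Algorithm 1 uses an opponent of the same form as Neural ReCFR-B, one value function per player, and the uniform average. Its temperature is proportional to the anticipatory parameter.

> **Algorithm 1: Anticipatory ReCFR**
>
> Input: $m\in\{2,3,\dots\}\cup\{\infty\}$. Let $x^1$ be uniform. For $t=2,3,\dots$:
> 1. Set $\eta_t=1/\min\{t,m\}$ and $\mu_t=6L\eta_t/\kappa$.
> 2. Set $q^t=(1-\eta_t)\bar x^{t-1}+\eta_tx^{t-1}$.
> 3. Learn the RSVs against $q^t$ at temperature $\mu_t$, with residual $e^t$.
> 4. Let $x^t$ be the resulting response, and update $\bar x^t$.

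### A. Properties of Anticipatory ReCFR

**Theorem 1.** *If the residuals have size $\varepsilon$, then for every $T\ge1$,*
$$\mathrm{expl}(\bar x^T)\le12L\Theta\,\eta_T+\frac{\varepsilon^2}{6L\,\eta_T^2}.$$

The residual enters quadratically even if it is biased. Balancing the two terms gives the following bound.

**Corollary 1.** *If $0<r_*\le1$ and $m=\lceil L\Theta/r_*\rceil$, then $\mathrm{expl}(\bar x^T)\le12L\Theta/T+13r_*$ for every $T$.*

Smoothing alone does not achieve this.

**Proposition 1.** *For every $0<\varepsilon\le1/3$, there is a game with $A=H=2$ with the following property. For ReCFR with any nonincreasing sequence of temperatures, or with schedule (3), some residuals of size $\varepsilon$ give $\limsup_T\mathrm{expl}(\bar x^T)\ge\sqrt\varepsilon/14$.*

### B. Adapting to an unknown error

The sum of the substitute payoffs is used in [1] to tune $\lambda$. It can also select the output, so that $\varepsilon$ need not be known.

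**Corollary 2.** *Run Algorithm 1 with $m=\infty$ up to iteration $T\ge2$. Let $\tau\in\{2,\dots,T\}$ minimize $\hat v^t_1+\hat v^t_2+2H\mu_t$, where $\hat v^t_p$ are the learned root values. If the residuals have size $\varepsilon$, then $\mathrm{expl}(q^\tau)=O(L\Theta/T+r_*)$.*

These four statements are proven in Appendix B.

## VI. Below the Threshold

### A. A lower bound for all mixtures

One might hope to improve the exponent with discounting, a longer memory, or a meta-solver. The next definition covers all of these.

**Definition 1.** A *mixture algorithm* keeps a pool for each player, initially containing the uniform strategy. At iteration $t$, for each player $p$, it chooses a mixture $q_{-p}$ of the opponent's pool and radii
$$\rho(I)=\mu\,\pi_{-p}(I)^\gamma,\qquad \mu\ge0,\quad \gamma\in[0,1].$$
The reach may be taken under any opponent strategy, and the factor $\Delta(I)\sqrt{|A(I)|}$ may be included. The RSV responses to $Mq+e^t$ are added to the pools. The output is a mixture from each pool. All choices may be random and may depend on the history and on the entire game.

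The class contains Algorithm 1 and ReCFR with schedule (3), for constant or adaptive $\lambda$. With $\mu=0$, it contains fictitious play and double oracle started from the uniform profile. A round of alternating updates counts as two iterations.

**Theorem 2.** *Let $N\ge8$, $d\ge5$ and $1\le T\le2^d/(Nd)$ be integers. There are a game with $A=2$, $L=1$, $H=d+2$ and a fixed sequence of residuals with $\|e^t\|_*^2=32/(N^3d)$ such that, after $T$ iterations, the output of every mixture algorithm has exploitability greater than $1/(2N)$.*

**Corollary 3.** *For every $0<\varepsilon\le1/8$ and $T\ge1$, there are a game with $A=2$, $L=1$, $H=O(\log(T/\varepsilon))$ and residuals of size $\varepsilon$ on which every mixture algorithm has exploitability greater than $\varepsilon^{2/3}/5$ after $T$ iterations. Hence no mixture algorithm guarantees $\mathrm{poly}(A,H,L)\,(T^{-a}+\varepsilon^b)$ with $a>0$ and $b>2/3$.*

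Informally, temperature $\mu$ hides gains smaller than $\mu$. A residual of size $\varepsilon$ can cancel the smoothing on a branch of probability about $\varepsilon^2/\mu^2$, where self-play then becomes exponentially slow. These are the two terms of Theorem 1, and they meet at $\mu\approx\varepsilon^{2/3}$.

### B. Harmonic anticipation

Smaller exploitability can be reached with more iterations. Theorem 1 ties $\eta$ to the temperature. Spreading the anticipation over $m$ recent strategies with harmonic weights allows an $\eta$ that is about $\log m$ times larger. Let $h_m=\sum_{j\le m}1/j$.

> **Algorithm 2: ReCFR with harmonic anticipation**
>
> Input: $\mu,\eta,m,n,E$. Let $z$ and all $x^t$ with $t\le0$ be uniform. Run $E$ epochs of $n$ iterations each.
> 1. At iteration $t$, let $x^t$ be the response at temperature $\mu$ to $Mq^t+e^t$, where
> $$q^t=(1-\eta)z+\frac\eta{h_m}\sum_{j=1}^m\frac{x^{t-j}}j .$$
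> 2. After each epoch, replace $z$ by $(1-\eta)z+\eta\tilde x$, where $\tilde x$ is the mean of that epoch's responses.
>
> Output $z$.

Each epoch approximates a proximal step in the sense of [21]. The analysis rests on a vector form of Hilbert's inequality.

**Lemma 3.** *For all $\xi_1,\dots,\xi_n\in V$ and $m\ge1$,*
$$\sum_{1\le t-s\le m}\frac{\langle\xi_t,M\xi_s\rangle}{t-s}\le2L\sum_t\|\xi_t\|^2 .$$

**Theorem 3.** *Let the residuals have size $\varepsilon>0$, and let $6\sqrt\Theta\,\varepsilon\le r\le1$. With suitable parameters, Algorithm 2 outputs a profile of exploitability at most $r$ after*
$$O\Big((L\Theta/r)^2\log(8/r)\Big)\cdot\exp\Big(O\big((r_*/r)^3\big)\Big)$$
*iterations.*

A factor exponential in a power of $r_*/r$ is necessary. In Theorem 2, taking $r=1/(2N)$ gives $(r_*/r)^3=256\,\Theta^2/d=O(d^5)$. Every mixture algorithm therefore needs $r\exp(\Omega((r_*/r)^{3/5}))$ iterations on that family. The proofs for this section are in Appendix C.

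### C. Discussion

**Approximating the average strategy.** If the opponent plays an approximation $\tilde q^t$ of $q^t$, then $M(\tilde q^t-q^t)$ is added to the residual. The upper bounds apply to the combined residual.

**Scope of the lower bound.** Theorem 2 does not cover algorithms that tune each radius separately, or that build strategies outside the pools, such as mirror-prox. Its games have about $N2^d$ infosets, so it does not exclude guarantees polynomial in the number of infosets. Its residuals are concentrated on a rare branch, as a mean squared loss permits.

## VII. Conclusion

Anticipation improves the error exponent of ReCFR from $1/2$ to $2/3$, and no mixture algorithm has a polynomial guarantee with a better exponent. The results are worst-case, and we have not tested them with trained networks.

Two questions remain. The power of $r_*/r$ in the exponential cost lies between $3/5$ and $3$. The optimal error exponent is also open when the normalized residual is uniformly small at every infoset.

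## Appendix A. Proofs for RSVs

### Proof that $L=A^H$ is admissible

For a terminal history $h$, let $\pi_c(h)$ be its chance probability and $s_p(h)$ the last move of $p$. A uniform opponent follows $h$ with probability at least $A^{-H}$. Hence $\sum_{h:s_p(h)=(I,a)}\pi_c(h)\le A^Hc_I$. By Cauchy–Schwarz,
$$\Big|\sum_h\pi_c(h)u_p(h)\,\xi(s_p(h))\,\zeta(s_{-p}(h))\Big|\le A^H\|\xi_p\|\|\zeta_{-p}\| .$$
Summing over $p$ and applying Cauchy–Schwarz again gives the claim. ∎

### Proof for Lemma 1

Let $R(I,a)=v'(I,a)-v'(I)$. Since $\|y_J\|_1=y(I,a)$ for $J\in Succ(I,a)$, equation (1) telescopes, as in Lemma 3 of [1], to
$$\langle y,g\rangle=v'_1+v'_2+\sum_I\langle y_I,R_I\rangle.\tag{5}$$
By (2), $\langle y_I,R_I\rangle\le\langle y_I,(R_I)_+\rangle\le\rho(I)\|y_I\|_2$. Both inequalities are equalities for the RSV response, including when $\rho(I)=0$. The same argument applies to any subtree. ∎

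### Proof for Lemma 2

The roots contribute $2$ to $\Psi$. For each player, $\sum_Ic_I\|y_I\|_1$ is the expected number of infosets met against a uniform opponent. Thus $\|y\|^2\le\Psi(y)\le2H$. Since $x,y\ge0$, we get $\|x-y\|^2\le\|x\|^2+\|y\|^2\le4H$.

Let $\sigma$ be the behavioral form of the response $x$. Put $\nu_I=(R_I)_+/(\mu c_I)$, a unit vector parallel to $\sigma(I)$. By (5), the objective at $x$ exceeds the objective at $y$ by at least $\mu D$, where
$$D=\sum_Ic_I\big(\|y_I\|_2-\langle y_I,\nu_I\rangle\big).$$
Let $y_I^\perp$ be the component of $y_I$ orthogonal to $\nu_I$. As $\|y_I\|_2\le1$,
$$\|y_I^\perp\|_2^2=\|y_I\|_2^2-\langle y_I,\nu_I\rangle^2\le2\big(\|y_I\|_2-\langle y_I,\nu_I\rangle\big).$$
Put $\delta_I=(\mathrm{Id}-\sigma(I)\mathbf 1^\top)y_I$. This matrix annihilates $\nu_I$ and has norm at most $1+\sqrt A\le2\sqrt A$. Therefore $\|\delta\|^2\le8AD$.

Define a linear map $S$ by $(S\xi)_J=\xi(I,a)\sigma(J)$ for $J\in Succ(I,a)$, and by zero at the roots. Then $y-x=\delta+S(y-x)$ and $S^H=0$. Also $\|S\xi\|\le\|\xi\|$, because $\|\sigma(J)\|_2\le1$ and $\sum_{J\in Succ(I,a)}c_J\le c_I$. It follows that $\|y-x\|\le H\|\delta\|$, so $D\ge\frac\kappa2\|y-x\|^2$. ∎

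## Appendix B. Proofs for Anticipatory Recursive CFR

### Proof for Theorem 1

Let $K=6L/\kappa$, $k_t=\min\{t,m\}$, $\eta_t=1/k_t$ and $\mu_t=K/k_t$, also for $t=1$. Let $y^t$ be the exact response to $M\bar x^t$ at temperature $\mu_t$. Put
$$\Phi_t=\Phi_{\mu_t}(\bar x^t),\qquad\alpha_t=\|y^t-x^t\|,\qquad\beta_t=\|x^t-y^{t-1}\|.$$
Fix $t\ge2$, write $k=k_t$, and let
$$w=(k-1)\bar x^{t-1}+x^t=kq^t+x^t-x^{t-1}.$$
Then $t\bar x^t=(t-k)\bar x^{t-1}+w$ and $t\mu_t=(t-k)\mu_t+K$. Either $t=k$ or $\mu_t=\mu_{t-1}$, so
$$t\Phi_t\le(t-k)\Phi_{t-1}+\langle y^t,Mw\rangle-K\Psi(y^t).\tag{6}$$
Apply Lemma 2 to the response $x^t$ and multiply by $k$:
$$\begin{aligned}\langle y^t,Mw\rangle-K\Psi(y^t)\le{}&\langle x^t,Mw\rangle-K\Psi(x^t)-3L\alpha_t^2\\&+\langle y^t-x^t,\,M(x^t-x^{t-1})-ke^t\rangle.\end{aligned}\tag{7}$$
By skew-symmetry, $\langle x^t,Mw\rangle=(k-1)\langle x^t,M\bar x^{t-1}\rangle$. Moreover, $K/2\le(k-1)\mu_{t-1}\le K$ and $\Psi\ge0$. Lemma 2 for the response $y^{t-1}$ therefore gives
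$$\langle x^t,Mw\rangle-K\Psi(x^t)\le(k-1)\Phi_{t-1}-\tfrac32L\beta_t^2.\tag{8}$$
Since $\|x^t-x^{t-1}\|\le\beta_t+\alpha_{t-1}$, the last term of (7) is at most
$$L\alpha_t(\beta_t+\alpha_{t-1})+k\varepsilon\alpha_t\le\tfrac52L\alpha_t^2+\tfrac12L\beta_t^2+\tfrac12L\alpha_{t-1}^2+\frac{k^2\varepsilon^2}{6L}.$$
Combining this with (6)–(8),
$$t\Phi_t+\tfrac12L\alpha_t^2\le(t-1)\Phi_{t-1}+\tfrac12L\alpha_{t-1}^2+\frac{k_t^2\varepsilon^2}{6L}.$$
Initially, $\Phi_1+\frac12L\alpha_1^2\le2-2K+2LH\le0$. Summing over $t$ gives $\Phi_T\le k_T^2\varepsilon^2/(6L)$. The theorem follows from (4), since $2H\mu_T=12L\Theta\eta_T$. ∎

### Proof for Corollary 1

We have $\eta_T\le1/T+r_*/(L\Theta)$ and $1/\eta_T\le m\le2L\Theta/r_*$. The two terms in Theorem 1 are thus at most $12L\Theta/T+12r_*$ and $\frac23r_*$. ∎

### Proof for Proposition 1

Let $\ell=\sqrt{\varepsilon/3}\le1/3$. A public fair coin selects one of two branches:

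1. Both players secretly choose a sign, and player 1 receives the product.
2. Player 1 chooses a sign $s$ and receives a random payoff $\pm1$ with mean $s\ell/2$.

Every non-root infoset has reach $1/2$, two actions and $\Delta(I)=2$. The root radii do not affect the responses, so (3) is a special case of nonincreasing temperatures. Let $\mu_t$ be the temperature used to compute $x^{t+1}$.

Suppose the two actions have reach-normalized values $\pm s$. Solving (2), the mean sign of the response is
$$\varphi_\mu(s)=\begin{cases}s/\sqrt{\mu^2/2-s^2},&|s|<\mu/2,\\ \operatorname{sgn}s,&\text{otherwise},\end{cases}$$
with either sign allowed when $\mu=s=0$. The function $F_\mu(s)=\int_0^s\varphi_\mu$ is convex with subgradient $\varphi_\mu$. It is positive for $s\ne0$ and nonincreasing in $\mu$. Also,
$$|s|\le2\ell\,|\varphi_\mu(s)|\quad\text{whenever }|s|\le2\ell\text{ and }\mu\le2\ell.\tag{9}$$

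*Case 1: $\mu_t>2\ell$ for all $t$.* Use zero residuals. In the second branch, every strategy has mean sign at most $\varphi_{2\ell}(\ell/2)=1/\sqrt7<1/2$. The exploitability is always at least $\ell/8\ge\sqrt\varepsilon/14$.

*Case 2: $\mu_t\le2\ell$ eventually.* Let $(X_t,Y_t)$ be the mean signs of $\bar x^t$ in the first branch. The exact normalized values are $\pm Y_t$ for player 1 and $\mp X_t$ for player 2.

Outside the disc $X^2+Y^2\le\ell^2$, use zero residuals. At the origin, change player 1's values to $\pm\varepsilon$. This residual has norm $\varepsilon$ and moves the average off the origin. Elsewhere in the disc, replace $X_t$ and $Y_t$ in the values by
$$\tilde X_t=X_t-3\ell Y_t,\qquad\tilde Y_t=Y_t+3\ell X_t .$$
The squared norm of this residual is $9\ell^2(X_t^2+Y_t^2)\le\varepsilon^2$.

Suppose the average eventually stays in the disc. Take a later time $t$ at which $\mu_t\le2\ell$ and the average is off the origin. The responses have mean signs $P=\varphi_{\mu_t}(\tilde Y_t)$ and $Q=-\varphi_{\mu_t}(\tilde X_t)$. Let $W_t=F_{\mu_t}(\tilde X_t)+F_{\mu_t}(\tilde Y_t)>0$. Convexity, monotonicity in $\mu$ and (9) give
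$$\begin{aligned}(t+1)(W_{t+1}-W_t)&\ge-Q(P-3\ell Q-\tilde X_t)+P(Q+3\ell P-\tilde Y_t)\\&\ge\ell(P^2+Q^2).\end{aligned}$$
Also $W_t\le|\tilde X_tQ|+|\tilde Y_tP|\le2\ell(P^2+Q^2)$. Hence $W_{t+1}\ge(1+\frac1{2(t+1)})W_t$.

The average thus remains off the origin and $W_t\to\infty$, although $W_t\le4\ell$ in the disc. This contradiction shows that the average is outside the disc infinitely often. At those times, $\mathrm{expl}(\bar x^t)\ge(|X_t|+|Y_t|)/2>\ell/2$. ∎

### Proof for Corollary 2

Assume $r_*\le1$, since otherwise the claim is trivial. Let $s_t$ be the minimized quantity. By Lemma 1 and $|\langle y,e^t\rangle|\le\sqrt{2H}\varepsilon$,
$$\mathrm{expl}(q^t)-\sqrt{2H}\varepsilon\le s_t\le\mathrm{expl}(q^t)+\sqrt{2H}\varepsilon+2H\mu_t .$$
By convexity, $\mathrm{expl}(q^t)\le\mathrm{expl}(\bar x^{t-1})+2/t$. So, for every $2\le t\le T$,
$$\mathrm{expl}(q^\tau)\le\mathrm{expl}(\bar x^{t-1})+\frac{2+12L\Theta}t+2\sqrt{2H}\varepsilon .$$
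Take $t-1=\min\{T-1,\lceil L\Theta/r_*\rceil\}$, or $t=T$ if $\varepsilon=0$, and apply Theorem 1. Finally, $\sqrt H\varepsilon\le r_*^{3/2}\le r_*$. ∎

## Appendix C. Proofs for the Results Below the Threshold

### Proof for Theorem 2

**The game.** Chance draws a branch $j\in\{1,\dots,N\}$ uniformly. Neither player observes the other's moves. Without seeing $j$, each player chooses *out* or *in* at a gate infoset. A player who chooses *out* gets the number $-1$. A player who chooses *in* learns $j$ and writes a number in $\{0,\dots,2^d-1\}$, one bit at a time, most significant bit first.

Let the two numbers be $n$ and $n'$. Player 1 receives a random payoff $\pm1$. Its mean is $\frac12\operatorname{sgn}(n-n')$ if $j=1$, and zero otherwise.

Under every opponent strategy, the gate has reach $1$ and each bit infoset has reach $1/N$. All of these infosets have two actions and $\Delta(I)=2$. Thus, for a given player and iteration, all bit infosets share one radius $\rho$, and the gate has radius at most $N\rho$.

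Identify the two players' trees, and label *out* and *in* by $0$ and $1$. The first differing choice decides the comparison, so
$$u_1(x_1,x_2)=\frac1{2N}\sum_I\big[x_1(I,1)x_2(I,0)-x_1(I,0)x_2(I,1)\big],$$
where $I$ ranges over the gate and the infosets of branch 1. This identity extends bilinearly to $V$. As $c_I\ge1/N$, Cauchy–Schwarz shows that $L=1$ is admissible.

**The residuals.** Let $n_t=2^d-2-T+t$ for $1\le t\le T$, and let $b=4/(N^2d)$. For each player, $e^t$ equals $b$ on the $d$ moves that spell $n_t$ in branch 1, and zero elsewhere. Then $\|e^t\|_*^2=2dNb^2=32/(N^3d)$.

We prove by induction that, in branch 1, a strategy created at iteration $t$ produces only the numbers $-1$ and $n_t$.

*Case 1: $\rho\ge3/(N^2d)$.* Within a branch, each of the $d$ levels has total mass one, so $\sum_I\|y_I\|_2\ge d/\sqrt2$. Applying Lemma 1 to each branch gives
$$v'(\text{in})\le\frac1{2N}+bd-\frac{N\rho d}{\sqrt2},\qquad v'(\text{out})\ge-\frac1{2N}.$$
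We have $bd\le1/(2N)$, $d/\sqrt2\ge1+d/2$ and $N\rho d/2\ge3/(2N)$. Therefore $v'(\text{out})-v'(\text{in})\ge N\rho>0$, which is at least the gate radius. By (2), the response chooses *out* with probability one.

*Case 2: $\rho<3/(N^2d)$.* In branch 1, the number $n$ has counterfactual value $g(n)=\frac1{2N}\mathbb E\operatorname{sgn}(n-n')$, where $n'$ is the opponent's number. By induction, the only strategy in the opponent's pool that can produce $n'\ge n_t$ is the uniform one. It does so with probability at most $(T+1)2^{-d-1}\le T2^{-d}$. Hence, for every $n$,
$$g(n)-g(n_t)\le\frac{\Pr(n'\ge n_t)}N\le\frac1{N^2d}=:\delta<b-\rho .$$
Let $y$ be a strategy on branch 1, and let $y_1,\dots,y_d$ be its sequence-form coordinates along the path of $n_t$. Then $y_d$ is the probability of $n_t$, and $\sum_I\|y_I\|_2\ge\sum_iy_i$. The objective of Lemma 1 is therefore at most
$$\begin{aligned}&g(n_t)+\delta(1-y_d)+(b-\rho)\sum_iy_i\\&\qquad\le g(n_t)+(b-\rho)d-(b-\rho-\delta)(1-y_d).\end{aligned}$$
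The pure strategy $n_t$ attains $g(n_t)+(b-\rho)d$, so it is the unique maximizer. This completes the induction.

Every mixture from a pool thus produces $2^d-1$ in branch 1 with probability at most $2^{-d-1}$. By entering and writing $2^d-1$, either player earns at least $(1-2^{-d-1})/(2N)$ against the output. The sum of these two payoffs exceeds $1/(2N)$. ∎

### Proof for Corollary 3

Take $N=\lceil2\varepsilon^{-2/3}\rceil$, so that $8\le N\le\frac94\varepsilon^{-2/3}$. Let $d\ge5$ be the smallest integer with $2^d/d\ge NT$. Then $32/(N^3d)\le\varepsilon^2$ and $1/(2N)>\varepsilon^{2/3}/5$, so Theorem 2 gives the first claim.

For the second, take $T=\lceil\varepsilon^{-b/a}\rceil$. The supposed guarantee is then $\varepsilon^b\,\mathrm{polylog}(1/\varepsilon)$, which is below $\varepsilon^{2/3}/5$ for small $\varepsilon$. ∎

### Proof for Lemma 3

Let $C(\theta)=\sum_t\xi_t\cos t\theta$ and $S(\theta)=\sum_t\xi_t\sin t\theta$. By skew-symmetry,
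$$\langle S,MC\rangle=\sum_{s<t}\langle\xi_t,M\xi_s\rangle\sin((t-s)\theta) .$$
The sum in the lemma therefore equals $\frac1\pi\int_0^{2\pi}G\,\langle S,MC\rangle\,d\theta$, where $G(\theta)=\sum_{j\le m}\sin(j\theta)/j$. The classical bound [22] states that $|G(\theta)|\le\int_0^\pi\frac{\sin s}s\,ds<2$ for all $m$ and $\theta$. Hence the sum is at most
$$\frac L\pi\int_0^{2\pi}\big(\|S\|^2+\|C\|^2\big)\,d\theta=2L\sum_t\|\xi_t\|^2 .\qquad∎$$

### Proof for Theorem 3

Assume for now that $0<\eta\le1$ and $h_m\ge8L\eta/(\mu\kappa)$. Consider an epoch that takes $z$ to $z^+$. Let $y$ attain $\Phi_\mu(z^+)$, and put
$$\xi_t=x^t-y,\qquad\zeta_t=\frac1{h_m}\sum_{j=1}^m\frac{\xi_{t-j}}j .$$
Then $q^t=(1-\eta)z+\eta y+\eta\zeta_t$. Apply Lemma 2 to $x^t$ and use $\langle\xi_t,My\rangle=-\langle y,Mx^t\rangle$:
$$\begin{aligned}&\big\langle y,M\big((1-\eta)z+\eta x^t\big)\big\rangle-\mu\Psi(y)\\&\quad\le\big[(1-\eta)\langle x^t,Mz\rangle-\mu\Psi(x^t)\big]+\eta\langle\xi_t,M\zeta_t\rangle+\varepsilon\|\xi_t\|-\frac{\mu\kappa}2\|\xi_t\|^2 .\end{aligned}\tag{10}$$
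The bracket is at most $(1-\eta)\Phi_\mu(z)$, because $\Psi\ge0$. The left side averages to $\Phi_\mu(z^+)$ over the epoch.

In $\sum_t\langle\xi_t,M\zeta_t\rangle$, the pairs $(t,t-j)$ inside the epoch are bounded by Lemma 3. For each $j$, at most $j$ pairs reach back before the epoch. By Lemma 2, each of them contributes at most $4HL/(jh_m)$. So
$$\eta\sum_t\langle\xi_t,M\zeta_t\rangle\le\frac{\mu\kappa}4\sum_t\|\xi_t\|^2+4\eta HLm .$$
Since $\varepsilon s-\mu\kappa s^2/4\le\varepsilon^2/(\mu\kappa)$ for all $s$, averaging (10) yields
$$\Phi_\mu(z^+)\le(1-\eta)\Phi_\mu(z)+\frac{\varepsilon^2}{\mu\kappa}+\frac{4\eta HLm}n .$$
Iterating over $E$ epochs and using (4), the output satisfies
$$\mathrm{expl}(z)\le2H\mu+\frac{\varepsilon^2}{\eta\mu\kappa}+\frac{4HLm}n+2\exp(-\eta E).\tag{11}$$
Choose
$$\mu=\frac r{8H},\qquad\eta=\max\Big\{\frac{32\Theta\varepsilon^2}{r^2},\frac r{64L\Theta}\Big\},\qquad m=\big\lceil\exp\big(2048(r_*/r)^3\big)\big\rceil,$$
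$$n=\lceil16HLm/r\rceil,\qquad E=\lceil\eta^{-1}\ln(8/r)\rceil .$$
The hypothesis on $r$ gives $\eta\le1$. Also
$$\frac{8L\eta}{\mu\kappa}=\max\{2048(r_*/r)^3,1\}\le h_m,$$
so both assumptions hold. Each term of (11) is at most $r/4$. The number of iterations is $nE=O\big(m\,(L\Theta/r)^2\log(8/r)\big)$. ∎
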